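# Square-Root Relative Variance in Importance Sampling for Gibbs Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit importance sampling distribution is constructed for exponentially small tail probabilities of the average energy of a Gibbs random field on $N$ sites. Its relative variance is of order $\sqrt N$, the least possible order among Gibbs distributions with uniformly summable interactions. Averaging the weights over one stationary sweep of a block Gibbs sampler makes the relative variance bounded. The spin space is compact, the threshold is interior to the range of the statistic, and the potentials satisfy a first moment condition; the dimension and the temperature are arbitrary. In an Ising example with phase coexistence, every fixed potential gives a relative variance at least exponential in the side of the box.

*Key words and phrases.* Gibbs random fields, rare events, bounded relative error, phase transitions, exchangeable pairs.

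## 1. Introduction

Large deviations theory is the usual guide to importance sampling for rare events; see Sadowsky and Bucklew [20] and Bucklew, Ney and Sadowsky [6]. Let $P_n$ be the Gibbs distribution of a potential $\mathscr U$ on a box $\Lambda_n\subset\mathbb Z^d$ with $N$ sites, and let $T_n$ be the average energy of a second potential $\mathscr G$. To estimate $p_n(A)=P_n\{T_n\in A\}$, one samples from another distribution $Q_n$ and averages the weights $1_{\{T_n\in A\}}\,dP_n/dQ_n$. The relative variance of one weight is $R_n(Q_n)-1$, where

$$R_n(Q_n)=\frac1{p_n(A)^2}\,E_{Q_n}\Big(1_{\{T_n\in A\}}\Big(\frac{dP_n}{dQ_n}\Big)^2\Big).\tag{1.1}$$

Baldi, Frigessi and Piccioni ([2], Theorem 3.1 and Corollary 3.2) treated $A=[u,\infty)$. They proved that, up to equivalence, exactly one summable potential gives $R_n=e^{o(N)}$, and that it has the form $\mathscr U-t^*\mathscr G$. They also observed that this criterion misses the lower order effects of a phase transition.

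More is known for sums of independent variables. There the exponential tilt gives $R_n$ of order $\sqrt N$, and state-dependent tilts give bounded $R_n$ (Blanchet, Leder and Glynn [5]). These results rest on Gaussian fluctuations under the tilted law, which a Gibbs field need not have. For general models, Guyader and Touchette [14] characterize efficiency on the exponential scale, and Chatterjee and Diaconis [9] relate the sample size to a relative entropy. Lee, Santana-Gijzen and Weare [18] obtain polynomial bounds for umbrella sampling in Euclidean space, assuming a smooth marginal and logarithmic Sobolev inequalities on the level sets of the statistic. We know of no earlier determination of the best order of $R_n$ for lattice fields that holds at phase transitions.

We determine that order under the assumption

$$\sum_{V\ni0}|V|\,\big(\|U_V\|_\infty+\|G_V\|_\infty\big)<\infty,\qquad \mathscr G\text{ is not equivalent to }0.\tag{1.2}$$

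The factor $|V|$ is not required in [2]. The moment condition holds for all finite-range potentials and all summable pair potentials, and it involves no mixing or uniqueness hypothesis.

The interaction of the sampler may depend on $n$, but its summability norm must stay bounded. Without such a restriction one could simply approximate the conditional law given the event. For an exponentially rare half-line, with $u$ interior to the range of $T_n$, we prove the following.

* An explicit sampler of bounded norm has $R_n\le C\sqrt N$. With free boundary conditions it comes from a translation-invariant potential, so it lies in the class used in [2].
* Every sampler of bounded norm, and every mixture of such samplers, has $R_n\ge c\sqrt N$.
* One draw from our sampler, followed by one sweep of a block Gibbs sampler, gives an unbiased estimator with bounded relative variance.

As in [2], these statements concern the variance, given exact draws and the likelihood ratio.

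The sampler replaces the constant $t^*$ by an estimate of the tilt computed from the configuration itself, and adds a weak confining term. The estimate cancels the drift of $T_n$ under local updates, whatever phases are present. The confining term then pushes $T_n$ toward $u$. Confining terms are classical in umbrella sampling [22] and generalized ensembles [10]. The estimate is the minimum probability flow estimator [21], a relative of Besag's pseudo-likelihood estimator [3]. The new point is their combination and its analysis.

Section 2 contains the definitions and some lemmas on Gibbs fields. Section 3 proves the main theorem and extends the upper bounds, by mixtures, to finite unions of intervals. Section 4 shows that the sampler of [2] can have $R_n\ge e^{c\sqrt N}$ in the planar Ising model. Practical questions are discussed in Section 5.

## 2. Gibbs random fields and local estimates

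We follow the notation of [2]; see Georgii [13] for background. The spin space $S$ is compact metric, with a reference probability $\rho$ of full support and product measures $\rho_\Lambda$. The space $\mathscr B_s$ consists of the continuous translation-invariant potentials with $\|\mathscr W\|=\sum_{V\ni0}\|W_V\|_\infty<\infty$. Two potentials are equivalent if they have the same translation-invariant Gibbs measures.

The boxes $\Lambda=\Lambda_n$ increase to $\mathbb Z^d$, and $N=|\Lambda|$. With a fixed boundary condition (b.c.), which may depend on $n$, the energy $\mathscr W_\Lambda$ is the sum of $W_V$ over the sets $V$ meeting $\Lambda$. With free b.c. it is the sum over $V\subset\Lambda$. The same b.c. is used for all potentials. Let $\Pi^{\mathscr W}$ be the probability proportional to $e^{-\mathscr W_\Lambda}\rho_\Lambda$, and put

$$P=P_n=\Pi^{\mathscr U},\qquad M=\mathscr G_\Lambda=NT_n,\qquad P^s=\Pi^{\mathscr U-s\mathscr G}\propto e^{sM}P .$$

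We assume (1.2) throughout and take $n$ large. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the configuration.

Let $c_-$ and $c_+$ be the limiting minimum and maximum of $T_n$. By [2], Theorem 3.1, each $u\in(c_-,c_+)$ determines a unique $t^*(u)$ such that $u$ is the mean $\mathscr G$-energy per site of a translation-invariant Gibbs measure for $\mathscr U-t^*(u)\mathscr G$. The large deviations principle ([2], Proposition 2.4) then gives

$$\lim_{n\to\infty}\frac1N\log P^{t^*(u)}\{|T_n-u|<\delta\}=0\qquad\text{for every }\delta>0.\tag{2.1}$$

By strict convexity of the pressure ([13], Chapter 16), $t^*$ vanishes on an interval $[c_0^-,c_0^+]\subset(c_-,c_+)$, is positive to its right and is negative to its left.

A *decomposition* of a continuous function $f$ on $S^\Lambda$ is an identity $f=\sum_{V\subset\Lambda}f_V$, where $f_V$ is continuous and depends only on $x_V$. Let $\mathscr C_n(K)$ be the class of probabilities proportional to $e^f\rho_\Lambda$ for which $f$ has a decomposition with

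$$\max_{i\in\Lambda}\sum_{V\ni i}\|f_V\|_\infty\le K.\tag{2.2}$$

This class contains every $\Pi^{\mathscr W}$ with $\|\mathscr W\|\le K$, for any b.c.

**LEMMA 2.1.** *There are a cube $B$, a number $a>0$ and nonempty open sets $O_0,O_1\subset S^B$, all independent of $n$, with the following property. If $B+j\subset\Lambda$, changing the spins in $B+j$ from a pattern in $O_0$ to a pattern in $O_1$ increases $M$ by at least $a$, whatever the other spins are.*

PROOF. Since $\mathscr G$ is not equivalent to $0$, there are two configurations of $\mathbb Z^d$ that agree off a finite set $B_0$ and whose $\mathscr G$-energies in $B_0$ differ by some $3a>0$. Choose a cube $B\supset B_0$ such that the norms $\|G_V\|_\infty$ with $V\cap B_0\neq\varnothing$ and $V\not\subset B$ sum to at most $a/4$. Switching between the restrictions of the two configurations to $B$ then changes $M$ by at least $2a$, always in the same direction. By summability, $M$ has a modulus of continuity in $x_{B+j}$ that does not depend on $n$, $j$ or the other spins. Take for $O_0,O_1$ small neighborhoods of the two patterns. □

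The translates $B+j\subset\Lambda$ will be called *blocks*. Their number lies between $N/2$ and $N$. Let $x^{j,\alpha}$ be $x$ with the spins in $B+j$ replaced by $\alpha\in S^B$, and write $\Delta g=g(x^{j,\alpha})-g(x)$. Then

$$|\Delta M|\le L:=2|B|\,\|\mathscr G\|.$$

For $Q\propto e^f\rho_\Lambda$ in $\mathscr C_n(K)$, define

$$\langle\,\cdot\,\rangle_x=\frac1N\sum_{j:\,B+j\subset\Lambda}\int(\,\cdot\,)\,e^{\Delta f/2}\,\rho_B(d\alpha).$$

The measure $E_Q\langle\cdot\rangle$ on pairs $(x,x^{j,\alpha})$ is symmetric. Hence, for bounded measurable $g$ and $h$,

$$E_Q\big(g\,\langle\Delta h\rangle\big)=-\tfrac12E_Q\langle\Delta g\,\Delta h\rangle.\tag{2.3}$$

We have $|\Delta f|\le2K|B|$. By Lemma 2.1, the variance of $\Delta M$ under $\rho_B(d\alpha)$ is at least $a^2\rho_B(O_0)\rho_B(O_1)$. Therefore, with constants depending on $K$,

$$\langle1\rangle_x\le C,\qquad\langle(\Delta M)^2\rangle_x\ge c\qquad\text{for every }x.\tag{2.4}$$

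The next lemma is a Littlewood–Offord inequality. For Ising spins and linear statistics such a bound is due to Chang [7]. The proof uses the bond variables of Edwards and Sokal [11] and the antichain argument of Erdős [12], in the form used in [1].

**LEMMA 2.2.** *For every $K$ there is $C$ such that $Q\{M\in I\}\le C(1+|I|)/\sqrt N$ for all $Q\in\mathscr C_n(K)$ and all intervals $I$.*

PROOF. We may assume $|I|<a$. Fix $m\ge cN$ disjoint blocks. Take a decomposition satisfying (2.2), and put $g_V=f_V+\|f_V\|_\infty\ge0$. Given $X\sim Q$, declare each nonempty $V$ open, independently, with probability $1-e^{-g_V(X)}$. The joint law of $X$ and the open sets is proportional to

$$\prod_{V\text{ open}}\big(e^{g_V(x)}-1\big)\,\rho_\Lambda(dx).$$

Call one of the $m$ blocks *isolated* if it meets no open set, and let $\nu$ be the number of isolated blocks. Then $E(\nu\mid X)\ge me^{-2K|B|}$.

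Condition on the open sets and on the spins outside the isolated blocks. The isolated blocks are then independent with law $\rho_B$. The number $\nu'$ of them with pattern in $O_0\cup O_1$ is binomial, so the conditional mean of $(\nu'+1)^{-1/2}$ is at most $C(\nu+1)^{-1/2}$.

Generate each of these $\nu'$ patterns by drawing one candidate from $\rho_B(\cdot\mid O_0)$, drawing one from $\rho_B(\cdot\mid O_1)$, and choosing between them with an independent coin of fixed bias. Given everything except the coins, Lemma 2.1 shows that $\{M\in I\}$ is an antichain in $\{0,1\}^{\nu'}$. By the LYM inequality, its probability is at most the largest atom of the binomial law, which is at most $C(\nu'+1)^{-1/2}$. Thus

$$me^{-2K|B|}\,Q\{M\in I\}\le E\big(\nu1_{\{M\in I\}}\big)\le C\,E\frac{\nu}{\sqrt{\nu+1}}\le C\sqrt m.\qquad\square$$

Our sampler involves nonlinear functions of spatial averages. To show that it has bounded norm, we introduce a norm $\|\cdot\|_*$ on complex continuous functions on $S^\Lambda$.

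With a fixed b.c., let $\|f\|_*$ be the infimum over decompositions of

$$\max_{i\in\Lambda}\sum_V\omega_i(V)\|f_V\|_\infty,\qquad\omega_i(V)=1+N1_{\{i\in V\}}.$$

In this case, call a real function *$K$-regular* if it has a decomposition with no constant term that satisfies (2.2).

With free b.c., admit only *invariant* decompositions: $f_{V+j}$ must be the translate of $f_V$ whenever both sets lie in $\Lambda$. Let $\ell_1,\dots,\ell_d$ be the side lengths of $\Lambda$, and let $\partial_e\Lambda$ be its lower face in direction $e$. Let $\|f\|_*$ be the infimum of

$$\sum_V\omega(V)\|f_V\|_\infty,\qquad\omega(V)=(1+|V|)\prod_{e=1}^d\big(1+\ell_e1_{\{V\cap\partial_e\Lambda\ne\varnothing\}}\big).$$

In this case, call a function *$K$-regular* if it equals $\mathscr W_\Lambda$ for some $\mathscr W\in\mathscr B_s$ with $\|\mathscr W\|\le K$.

In both cases, each weight is a product of at most $d+1$ factors $1+h_e(V)$, where $h_e\ge0$ is subadditive under unions and $h_e(\varnothing)=0$. Multiplying decompositions gives $\|fg\|_*\le\|f\|_*\|g\|_*$. For fixed $n$ the norm is equivalent to the supremum norm, because $f=f_\Lambda$ is an admissible decomposition. The triangle inequality therefore extends to integrals. Moreover:

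(a) If $g$ is $K$-regular, then $\|g/N\|_*\le2^{d+1}K$.

(b) If $f$ is real and $\|f\|_*<K$, then $Nf$ is $K$-regular up to an additive constant. In particular, $|\Delta f|\le2|B|K/N$.

For a fixed b.c. these are immediate. For free b.c., note that $\|\mathscr W\|$ is the sum of $|V|\,\|W_V\|_\infty$ over translation classes. The weights of the translates of a set $V$ inside $\Lambda$ sum to at most $(1+|V|)2^dN$, which gives (a). One of these translates meets all the lower faces and has weight at least $|V|N$, which gives (b).

**LEMMA 2.3.** *Let $\Phi$ be of class $C^{2d+4}$ near a compact interval $I$. If $f$ takes values in $I$ and $\|f\|_*\le K$, then $\|\Phi(f)\|_*$ is bounded by a constant depending only on $\Phi$, $I$, $K$ and $d$.*

PROOF. We first bound exponentials, using the expansion behind the Poisson estimator (see [4]). Let $g$ be real, with $\|g\|_*<\lambda$ and $\lambda\ge1$. Choose a real admissible decomposition whose weighted sums are less than $\lambda$, and put $m=\sum_V\|g_V\|_\infty<\lambda$. Then

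$$e^{\mathrm ig}=e^{-\lambda m}\sum_{q\ge0}\frac1{q!}\sum_{V_1,\dots,V_q}\ \prod_{l=1}^q\big(\lambda\|g_{V_l}\|_\infty+\mathrm ig_{V_l}\big).$$

Grouping the terms according to $V_1\cup\dots\cup V_q$ gives an admissible decomposition.

The factor indexed by $V$ has modulus at most $\mu_V=(1+\lambda^2)^{1/2}\|g_V\|_\infty$, and $\sum_V\mu_V-\lambda m\le1/2$. So, for a weight $\prod_e(1+h_e)$, the weighted sum of this decomposition is at most

$$e^{1/2}\,E\prod_e\Big(1+\sum_lh_e(V_l)\Big),$$

where $(V_l)$ is now a Poisson process of sets with intensity $\mu$. The joint cumulant of the sums $\sum_lh_e(V_l)$ with $e$ in a nonempty set $D$ equals $\sum_V\mu_V\prod_{e\in D}h_e(V)$, which is at most $2\lambda^2$. The moment–cumulant formula gives $\|e^{\mathrm ig}\|_*\le C\lambda^{2d+2}$.

After multiplying by a cutoff, we may assume that $\Phi$ has compact support. Then $|\hat\Phi(\xi)|\le C(1+|\xi|)^{-2d-4}$, and Fourier inversion gives

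$$\|\Phi(f)\|_*\le C\int(1+|\xi|)^{-2d-4}(1+K|\xi|)^{2d+2}\,d\xi<\infty.\qquad\square$$

We now define the estimate of the tilt. Let $F_x(s)$ be $\langle\Delta M\rangle_x$ computed for $P^s$:

$$F_x(s)=\frac1N\sum_j\int\Delta M\,\exp\Big(\frac{s\,\Delta M-\Delta\mathscr U_\Lambda}2\Big)\rho_B(d\alpha).\tag{2.5}$$

By (2.4), $F_x'(s)$ lies between two positive constants when $s$ is in a bounded set. Put

$$\theta(x)=\inf\{s:F_x(s)>0\}\in[-\infty,\infty].$$

When finite, $\theta(x)$ is the unique zero of $F_x$.

Given $t\in\mathbb R$ and $\varepsilon\in(0,1]$, fix a smooth nondecreasing function $\chi$ with $\chi(s)=s-t$ for $|s-t|\le\varepsilon/2$ and $\chi(s)=\pm\varepsilon$ for $\pm(s-t)\ge2\varepsilon$. Set

$$\eta(x)=\chi(\theta(x))\in[-\varepsilon,\varepsilon].$$

**LEMMA 2.4.** *For each $r\ge0$, the norm $\|F^{(r)}(s)\|_*$ is bounded uniformly in $n$ and in $s$ from a bounded set. The norm $\|\eta\|_*$ is bounded uniformly in $n$.*

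PROOF. Differentiate (2.5) $r$ times and expand the exponential. Write $\Delta M$ and $\Delta\mathscr U_\Lambda$ as sums over the sets meeting $B+j$. This expresses $NF^{(r)}(s)$ as a sum over $j$, over $q\ge0$, and over sets $V_1,\dots,V_m$ meeting $B+j$, where $m=q+r+1$.

Each term depends on the spins in $(B+j)\cup V_1\cup\dots\cup V_m$. It is bounded by $(C^m/q!)\prod_la_{V_l}$, where $a_V=\|U_V\|_\infty+\|G_V\|_\infty$. By translation invariance, the bounds of the terms whose set contains a given site add up to at most

$$\sum_{q\ge0}\frac{C^m}{q!}\sum_{V_1,\dots,V_m\text{ meeting }B}\Big(|B|+\sum_l|V_l|\Big)\prod_la_{V_l}.$$

This is finite by (1.2). With free b.c., a term is present exactly when its set lies in $\Lambda$, and translated indices give translated terms. In both cases $NF^{(r)}(s)$ is $C$-regular, and (a) applies.

For the second claim, let $D=F_x'(s)^{-1}\,d/ds$. Start from $\eta=\varepsilon-\int1_{\{F_x(s)>0\}}\chi'(s)\,ds$, which also holds when $\theta=\pm\infty$. Integrating by parts $m$ times gives

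$$\eta(x)=\varepsilon+\frac{(-1)^{m+1}}{m!}\int_{t-2\varepsilon}^{t+2\varepsilon}\big(F_x(s)_+\big)^m\,(D^m\chi)'(s)\,ds.$$

Take $m=2d+5$, so that $z\mapsto z_+^m$ is of class $C^{2d+4}$. The function $(D^m\chi)'$ is a polynomial in $1/F_x'$, the derivatives of $F_x$ and the derivatives of $\chi$. By the first claim, Lemma 2.3 and submultiplicativity, the integrand has bounded norm. □

## 3. Importance sampling

Take $t$, $\varepsilon$ and $\eta$ as above, together with a center $k\in\mathbb R$ and a constant $\kappa\ge1$. Put $Y=M-k$ and $y=Y/N$, and define

$$H=(t+\eta)\,Y-N\psi(y),\qquad\psi(y)=\frac{2\varepsilon}{\kappa}\Big(\sqrt{1+\kappa^2y^2}-1\Big).\tag{3.1}$$

The sampling distribution is

$$dQ^*=Z^{-1}e^H\,dP,\qquad Z=E_P\,e^H.\tag{3.2}$$

Since $|\psi'|\le2\varepsilon$,

$$|H-tY|\le3\varepsilon|Y|.\tag{3.3}$$

The *block Gibbs sampler* for $Q^*$ picks a block uniformly at random and redraws it from its conditional law under $Q^*$. Let $X_0,X_1,\dots$ be this chain, started from $X_0\sim Q^*$. The average of the weights over one sweep,

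$$\tilde p_n=\frac ZN\sum_{r=0}^{N-1}1_{\{T_n(X_r)\in A\}}\,e^{-H(X_r)},\tag{3.4}$$

is an unbiased estimator of $p_n(A)$.

**THEOREM 3.1.** *Assume* (1.2). *Let $c_0^+<u<c_+$ and $A=[u,\infty)$. In* (3.1) *take $t=t^*(u)$, $\varepsilon=\min(1,t/4)$, $k=Nu$ and a sufficiently large $\kappa$ independent of $n$. There are constants $K$ and $C$ such that the following hold for all large $n$.*

(i) *$Q^*\in\mathscr C_n(K)$. With free b.c., $Q^*=\Pi^{\mathscr W_n}$ for some $\mathscr W_n\in\mathscr B_s$ with $\|\mathscr W_n\|\le K$.*

(ii) *$R_n(Q^*)\le C\sqrt N$.*

(iii) *For every $K'$ there is $c>0$, independent of $n$, such that $R_n(Q)\ge c\sqrt N$ for every $Q\in\mathscr C_n(K')$ and every mixture $Q$ of such distributions.*

(iv) *$E\,\tilde p_n^{\,2}\le C\,p_n(A)^2$.*

Lower tails are obtained by replacing $\mathscr G$ with $-\mathscr G$.

The proof rests on three lemmas. In all of them, $u$ is any point of $(c_-,c_+)$, $t=t^*(u)$, $\varepsilon\in(0,1]$ is arbitrary, and $\kappa$ is fixed and sufficiently large. The estimates are uniform over the centers $k$ with

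$$|k/N-u|\le1/(24\kappa).\tag{3.5}$$

Unless stated otherwise, $E$ and $\langle\cdot\rangle$ refer to $Q^*$. We write $b(x)=\langle\Delta M\rangle_x$ for the drift of $M$.

**LEMMA 3.2.** *Statement* (i) *of Theorem 3.1 holds in this generality. Moreover, there is an event $\mathcal E$ with $Q^*(\mathcal E^c)\le3e^{-\varepsilon N/(2\kappa)}$ on which*

$$N|b|\le C(|Y|+1),\qquad N\operatorname{sgn}(Y)\,b\le-|Y|+C.\tag{3.6}$$

PROOF. By (a), $\|y\|_*\le C$. Lemmas 2.3 and 2.4 give $\|H/N\|_*\le C$, and (b) gives (i).

In the rest of the proof, constants with a numerical subscript do not depend on $\kappa$. By (2.4), Lemma 2.4 and (b),

$$c_1\le F_x'(s)\le C_1\quad\text{for }|s-t|\le3,\qquad|\Delta\eta|\le\frac{C_1}N,\qquad|\Delta F(t)|\le\frac{C_1}N.$$

Define

$$\mathcal E=\{|\theta-t|\le\varepsilon/2,\ |y|\le3/\kappa\}.$$

We first control $\theta$ under $P^t$, by Chatterjee's exchangeable pair argument [8]. Let $g=e^{\lambda F(t)}$ and $m(\lambda)=E_{P^t}\,g$. Then

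$$|\Delta g|\le\frac{C_1|\lambda|}{N}\cdot\frac{g(x)+g(x^{j,\alpha})}2.$$

Apply (2.3) for $P^t$ with $h=M$. Using symmetry and (2.4), we obtain $|m'(\lambda)|\le C_2|\lambda|\,m(\lambda)/N$. Hence $m(\lambda)\le e^{C_2\lambda^2/(2N)}$, and

$$P^t\{|\theta-t|>\varepsilon/2\}\le P^t\{|F(t)|\ge c_1\varepsilon/2\}\le2e^{-c_2N}.$$

The density $dQ^*/dP^t$ is proportional to $e^{H-tY}$. By (3.3) and the inequality $\psi(y)\ge2\varepsilon|y|-2\varepsilon/\kappa$,

$$-3\varepsilon|y|\le\frac{H-tY}N\le\frac{2\varepsilon}\kappa-\varepsilon|y|.$$

On $\{|T_n-u|<1/(24\kappa)\}$ the left side is at least $-\varepsilon/(4\kappa)$. So (2.1) gives $E_{P^t}\,e^{H-tY}\ge e^{-\varepsilon N/(2\kappa)}$ for large $n$. It follows that

$$Q^*\{|y|>3/\kappa\}\le e^{-\varepsilon N/(2\kappa)},\qquad Q^*\{|\theta-t|>\varepsilon/2\}\le2e^{(5\varepsilon/(2\kappa)-c_2)N}.$$

This proves the bound on $Q^*(\mathcal E^c)$ when $\kappa\ge3\varepsilon/c_2$.

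Now fix $x\in\mathcal E$, so that $t+\eta(x)=\theta(x)$. Put $s=\theta(x)-\psi'(y)$, and note that $|s-t|\le3$. Since $0\le\psi''\le2\varepsilon\kappa$,

$$\begin{aligned}\Delta H&=\theta(x)\,\Delta M+(Y+\Delta M)\,\Delta\eta-N\big(\psi(y+\Delta M/N)-\psi(y)\big)\\&=s\,\Delta M+r,\qquad\text{where }|r|\le C_1|y|+\frac{C_1L+\varepsilon\kappa L^2}N.\end{aligned}$$

If $\kappa\ge6C_1$ and $n$ is large, then $|r|\le1$. The drift $b(x)$ is obtained by inserting the factor $e^{r/2}$ in the integrand of (2.5). Hence

$$|b(x)-F_x(s)|\le C_3|y|+C/N.$$

Because $F_x(\theta(x))=0$, we have $F_x(s)=-\gamma\,\psi'(y)$ for some $\gamma\in[c_1,C_1]$. For $|y|\le3/\kappa$,

$$\tfrac12\varepsilon\kappa|y|\le\operatorname{sgn}(y)\,\psi'(y)\le2\varepsilon\kappa|y|.$$

Both inequalities in (3.6) follow once $c_1\varepsilon\kappa/2\ge C_3+1$. □

The restoring drift (3.6) takes the place of a local limit theorem.

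**LEMMA 3.3.** *We have $EY^2\le CN$ and $Q^*\{0<Y\le2L\}\ge c/\sqrt N$. Consequently,*

$$Z\le C\sqrt N\,P\{k<M\le k+2L\}.\tag{3.7}$$

PROOF. We apply (2.3), in the form

$$-N\,E\big(g(Y)\,b\big)=\frac N2\,E\langle\Delta Y\,\Delta g(Y)\rangle,$$

to four functions $g$. Since $|Y|\le CN$ and $|b|\le C$ everywhere, the event $\mathcal E^c$ contributes $o(1)$ each time (3.6) is used.

For $g(Y)=Y^3$, (3.6) and (2.4) give

$$EY^4-C\,E|Y|^3-1\le CN(EY^2+1).$$

As $C|Y|^3\le Y^4/2+C'$ and $EY^2\le(EY^4)^{1/2}$, we obtain $EY^4\le CN^2$ and $EY^2\le CN$.

For $g(Y)=Y$, they give $C(EY^2+1)\ge cN$. By Hölder's inequality,

$$E|Y|\ge\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\ge c\sqrt N.$$

For $g=1$, we get $0=N\,Eb\ge EY_--C\,EY_+-C$. Together with the last display, this yields $EY_+\ge c\sqrt N$.

Finally take $g(Y)=1_{\{Y>L\}}$. If $\Delta g(Y)\neq0$, then $0<Y\le2L$. Therefore

$$EY_+-C\le-N\,E\big(1_{\{Y>L\}}\,b\big)\le CN\,Q^*\{0<Y\le2L\},$$

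which is the asserted lower bound. On $\{0<Y\le2L\}$ we have $|H|\le C$ by (3.3), and (3.7) follows. □

The third lemma bounds the time that the chain spends near the level $k$. It combines a discrete Tanaka inequality with a resolvent estimate in the style of Kipnis and Varadhan [17].

**LEMMA 3.4.** *For every $\tau>0$ there is $C$ such that*

$$E\Big(\sum_{r=0}^{N-1}e^{-\tau|Y(X_r)|}\Big)^2\le CN.$$

PROOF. Let $\Gamma$ be the transition operator of the chain, which is reversible for $Q^*$. Put

$$g=e^{-\tau|Y|},\qquad w=\sum_{r\ge0}(1+1/N)^{-r-1}\,\Gamma^rg\ \ge0,\qquad q=E(gw).$$

By stationarity, the quantity to be bounded is at most $2N\sum_{r<N}E(g\,\Gamma^rg)\le2eNq$. It remains to show that $q\le C$.

Since $g=w/N+(1-\Gamma)w$,

$$q=\frac1NEw^2+E\big(w\,(1-\Gamma)w\big).$$

The conditional law of a block has density at least $e^{-2K|B|}$ with respect to $\rho_B$. So the last term is at least $c\,E\langle(\Delta w)^2\rangle$. Thus $Ew^2\le Nq$ and $E\langle(\Delta w)^2\rangle\le Cq$.

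Let $\varphi$ satisfy $\varphi''(z)=e^{-\tau|z|}$ and $\varphi'(0)=0$, so that $|\varphi'|\le1/\tau$. Taylor's formula gives

$$\Delta\varphi(Y)\ge\varphi'(Y)\,\Delta M+\tfrac12e^{-\tau L}\,g\,(\Delta M)^2.$$

By (2.4), it follows that $cg\le\langle\Delta\varphi(Y)\rangle+|b|/\tau$. Multiply by $w$, take expectations, and use (2.3) and the Cauchy–Schwarz inequality:

$$cq\le C\big(E\langle(\Delta w)^2\rangle\big)^{1/2}+\tau^{-1}\big(Eb^2\,Ew^2\big)^{1/2}.$$

Lemmas 3.2 and 3.3 give $Eb^2\le C/N$. The right side is therefore at most $C\sqrt q$, and $q\le C$. □

PROOF OF THEOREM 3.1. Part (i) is contained in Lemma 3.2. Write $p=p_n(A)$ and $J=\{0<Y\le2L\}$, a subset of $\{T_n\in A\}$. By (3.3) and the choice of $\varepsilon$,

$$1_{\{T_n\in A\}}\,e^{-H}\le e^{-t|Y|/4}.\tag{3.8}$$

Every weight is thus at most $Z$, and $Z\le C\sqrt N\,p$ by (3.7). The weight has mean $p$, so $R_n(Q^*)\le Z/p\le C\sqrt N$. This is (ii).

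By (3.8) and Lemma 3.4, $E\tilde p_n^{\,2}\le CZ^2/N\le Cp^2$. This is (iv).

For (iii), apply Lemma 2.2 to $Q^*$ and sum over unit intervals. With (3.8) and (3.7), this gives

$$p\le Z\,Ee^{-t|Y|/4}\le\frac{CZ}{\sqrt N}\le C'\,P(J).\tag{3.9}$$

For any sampler $Q$, the Cauchy–Schwarz inequality gives $P(J)^2\le Q(J)\,p^2R_n(Q)$. Hence

$$R_n(Q)\ge\frac c{Q(J)}.\tag{3.10}$$

By Lemma 2.2, $Q(J)\le C/\sqrt N$ for all $Q\in\mathscr C_n(K')$, and therefore for all their mixtures. □

Inequalities (3.7) and (3.9) also show that $p_n(A)$ has the exact order $Z/\sqrt N$.

The upper bounds extend to other sets by means of mixtures. The next result covers half-lines with $u\in[c_0^-,c_0^+]$. For these, direct simulation is efficient in the sense of [2], although $p_n(A)$ may be exponentially small in the surface of the box.

**COROLLARY 3.5.** *Assume* (1.2). *Let $A$ be a finite union of intervals, each having an interior point in $(c_-,c_+)$. There are constants $K$ and $C$ such that, for large $n$, some mixture $\bar Q$ of at most $CN$ members of $\mathscr C_n(K)$ satisfies $R_n(\bar Q)\le C\sqrt N$. One draw from $\bar Q$, followed by one sweep of the block Gibbs sampler of the selected component, gives an unbiased estimator with second moment at most $C\,p_n(A)^2$.*

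PROOF. Choose $u_-\in(c_-,c_0^-)$ and $u_+\in(c_0^+,c_+)$ so that every endpoint of the intervals that lies in $(c_-,c_+)$ lies in $(u_-,u_+)$. We partition $A$ into pieces $A_l$ and attach to each a distribution $Q_l=Z_l^{-1}e^{H_l}P$.

If $A\cap[u_+,\infty)$ is not empty, it contains $[u_+,c_+)$. Make it one piece, with the distribution of Theorem 3.1 at $u_+$. Treat $A\cap(-\infty,u_-]$ in the same way, using $-\mathscr G$.

Cut $A\cap(u_-,u_+)$ into intervals of length between $3L/N$ and $6L/N$. For a piece with left endpoint $v$, use (3.2) with $k=Nv$ and $\varepsilon=1$. By compactness of $[u_-,u_+]$, finitely many pairs $(u,\kappa)$ suffice to ensure (3.5) for all these pieces.

By (3.3), (3.7) and (3.8), there are $\tau>0$ and $C$ such that, for every $l$,

$$1_{\{T_n\in A_l\}}\,e^{-H_l}\le Ce^{-\tau|Y_l|},\qquad Z_l\le C\sqrt N\,p_n(A_l).$$

Put $\bar Z=\sum_lZ_l\le C\sqrt N\,p_n(A)$ and $\bar Q=\sum_l(Z_l/\bar Z)\,Q_l$. On $\{T_n\in A\}$ we have $dP/d\bar Q=\bar Z/\sum_le^{H_l}\le C\bar Z$, which proves the first claim.

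For the second, select $l$ with probability $Z_l/\bar Z$, run the stationary chain of $Q_l$, and return

$$\frac{\bar Z}N\sum_{r=0}^{N-1}1_{\{T_n(X_r)\in A_l\}}\,e^{-H_l(X_r)}.$$

Its mean is $\sum_lp_n(A_l)=p_n(A)$. By Lemma 3.4, its second moment is at most $C\bar Z^2/N\le Cp_n(A)^2$. □

## 4. The Ising model

We return to the example in Section 3 of [2]. Let $S=\{-1,1\}$ with $\rho$ uniform, and let $\Lambda_n=\{-n,\dots,n\}^2$ with plus b.c. The nonzero interactions are

$$U_{\{i\}}=hx_i,\qquad U_{\{i,j\}}=-\beta x_ix_j\quad(|i-j|=1),\qquad G_{\{i\}}=x_i,$$

where $h>0$ and $\beta>\beta_c$. Let $m_\beta$ be the spontaneous magnetization. Then $t^*(u)=h$ for $|u|\le m_\beta$, and the sampler of [2] is the zero-field measure $P^h$.

Here $B$ can be a single site, so $L=2$, and $\theta$ has a closed form. With $h_i=\beta\sum_{|j-i|=1}x_j-h$,

$$\theta(x)=\frac12\log\frac{\sum_{i:\,x_i=1}e^{-h_i}}{\sum_{i:\,x_i=-1}e^{h_i}}.$$

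For $|u|\le m_\beta$, Theorem 3.1 shows that $R_n(Q^*)$ is of order $n$.

For the comparison we use the surface order asymptotics of Ioffe [15, 16]; see also Pfister and Velenik [19]. There are $w_\beta>0$ and $u_0\in(0,m_\beta)$ such that

$$\lim_{n\to\infty}\frac1n\log P^h\{T_n\le v\}=-w_\beta\sqrt{m_\beta-v}\qquad\text{for }u_0<v<m_\beta.\tag{4.1}$$

The restriction $v>u_0$ ensures that the Wulff droplet fits in the box.

**PROPOSITION 4.1.** *Let $u_0<u<m_\beta$ and $A=[u,\infty)$. Suppose that either $Q_n=P^{s_n}$ for an arbitrary real sequence $s_n$, or $Q_n=\Pi^{\mathscr W}$ for a fixed $\mathscr W\in\mathscr B_s$, with plus b.c. in both cases. Then $R_n(Q_n)\ge e^{cn}$ for some $c>0$ and all large $n$.*

PROOF. Consider first $Q_n=P^{s_n}$, and put $\sigma=s_n-h$. By (3.10), it suffices to prove $Q_n(J)\le e^{-cn}$ for $J=\{Nu<M\le Nu+4\}$. By (4.1),

$$P^h(J)\le\exp\big(-nw_\beta\sqrt{m_\beta-u}+o(n)\big),\qquad P^h\{M>Nu+4\}\to1.$$

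If $\sigma\ge0$, then $E_{P^h}\,e^{\sigma M}\ge\frac12e^{\sigma(Nu+4)}$, so $Q_n(J)\le2P^h(J)$.

If $\sigma<0$, fix $\delta>0$ with $u\pm\delta\in(u_0,m_\beta)$. For either sign, $E_{P^h}\,e^{\sigma M}\ge e^{\sigma N(u\pm\delta)}P^h\{T_n\le u\pm\delta\}$. Taking the geometric mean of the two bounds gives

$$Q_n(J)\le\frac{P^h(J)}{\big(P^h\{T_n\le u-\delta\}\,P^h\{T_n\le u+\delta\}\big)^{1/2}}.$$

This is at most $e^{-cn}$, by (4.1) and strict concavity of the square root.

Now let $Q_n=\Pi^{\mathscr W}$. If $\mathscr W$ is not equivalent to $\mathscr U-h\mathscr G$, the uniqueness part of [2], Theorem 3.1, shows that $R_n$ grows exponentially in $N$. If it is equivalent, the two potentials have the same specification ([13], Theorem 2.34). Then $Q_n=P^h$, and the first case applies. □

The first case includes the finite-volume tilts $t_n^*$ of [2], Theorem 3.3. Tuning a constant tilt therefore cannot give the gain of Theorem 3.1.

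## 5. Discussion

Theorem 3.1 is consistent with the uniqueness result of [2]. By (3.3), Lemma 3.3 and (2.1), the relative entropy of $Q^*$ with respect to $P^{t^*}$ is

$$E(H-t^*Y)-\log E_{P^{t^*}}e^{H-t^*Y}=o(N).$$

The two samplers thus agree on the volume scale. Section 4 shows that the remaining difference can decide between polynomial and stretched exponential variance.

As in [2], the likelihood ratio requires $t^*$ and a normalizing constant. The constant can be estimated by the usual telescoping product

$$Z=\prod_{l=0}^{N-1}E_{Q^{(l)}}\,e^{H/N},\qquad Q^{(l)}\propto e^{lH/N}P.$$

The distributions $Q^{(l)}$ have uniformly bounded norm, and $|H/N|\le C$. With $N$ independent draws for each factor, the product of the sample means is unbiased and has relative second moment at most $(1+C/N)^N\le e^C$. Substituting it for $Z$ in (3.4), independently of the chain, preserves the bounded relative variance.

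We make no claim about the time needed to produce an exact draw. Part (iv) needs no mixing estimate because the chain starts in equilibrium, but reaching equilibrium may be slow when phases coexist.

Finally, the factor $|V|$ in (1.2) was used only in Lemma 2.4, to control the influence of one spin on $F$ and $\eta$. We do not know whether Theorem 3.1 holds for all potentials in $\mathscr B_s$.
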